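# Reinforcement Learning in Reward-Switching MDPs: Three Contexts Are Learnable, Four Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reward-mixing Markov decision process (MDP), a hidden context selects the reward model for a whole episode. We ask what happens when the context can switch during the episode, following an unknown Markov chain on $M$ values. The answer has a sharp threshold. For $M\le3$, we give an algorithm that finds an $\epsilon$-optimal history-dependent policy in polynomial time and polynomially many episodes. It needs no assumption on the transitions, the reward models or the hidden chain. For $M\ge4$, every algorithm needs $\Omega(A^{H-1})$ episodes at constant accuracy, where $A$ is the number of actions and $H$ is the horizon. The case $M=3$ is beyond the moment-based algorithms for reward-mixing MDPs: we show that it requires super-polynomially many episodes if exploration ignores the observed rewards.

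## 1 Introduction

Reinforcement learning (RL) with hidden state is intractable in general. Two hidden states per time step already force exponentially many episodes when the actions can move them [4]. The standard remedy is to assume that observations reveal the distribution of the hidden state [5].

Kwon, Efroni, Caramanis and Mannor [1] found a class that needs no such assumption. In their reward-mixing MDP (RM-MDP), the hidden variable affects only the rewards, and it is drawn once per episode. For two equally likely contexts, they learn a near-optimal policy from pairwise reward correlations. Later work treats any fixed number of contexts through higher-order correlations [2].

These results require the context to stay fixed during an episode. In their motivating example of a user interacting with a web system, the user's intent may well change during a session. Once the context moves, an episode is a mixture over $M^H$ context paths, and the known bounds become exponential in $H$. We therefore ask:

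> *For how many contexts does assumption-free learning survive when the context switches within an episode?*

**Main Results and Contributions.** The answer is exactly three.

1. With at most three contexts, a near-optimal policy can be learned in polynomial time (Theorem 3.2). The hidden chain may be singular, slowly mixing or time-dependent. Contexts may be arbitrarily rare or arbitrarily similar.
2. With four contexts, exponentially many episodes are necessary, even if the transitions and the hidden chain are known (Theorem 3.3).
3. With three contexts, no algorithm whose exploration ignores rewards has polynomial sample complexity (Theorem 3.4). This covers the exploration schemes of [1, 2], whatever order of correlations they collect.

The first result is the main one. Three switching contexts can hide information in correlations of unbounded order, so the learner has to discover which long experiments are worth running. We show that it can build them backward in time, judging each candidate only by its correlation with *single* earlier rewards. The main difficulty is to prove that the resulting errors add along the horizon and do not multiply.

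**Related Work.** For static contexts, [2] gives sample complexity $\tilde O((\mathrm{poly}(H,Z)\,SA)^{2M-1}/\epsilon^2)$ with $S$ states and $Z$ reward values, and leaves efficient computation open. The paper [3] lets a static context affect transitions as well. On static instances, the sample bounds of [1, 2] are much smaller than ours.

Switching contexts appear in hidden-mode MDPs [6] and regime-switching bandits [7]. The guarantee of [7] requires an invertible context kernel with positive entries and a full-rank matrix of mean rewards. The bandit model of [8] supplies side observations emitted by the hidden chain. We use none of these conditions.

For passive learning of hidden Markov models, the obstacle is computation, not the number of samples. Two states are tractable [9]. Four states encode noisy parity, as Mossel and Roch [10] observed by adapting a construction of [11]. Theorem 3.3 turns this parity idea into an exploration lower bound. Models with exactly two aliased states, which also have one direction that emissions miss, are studied in [12].

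Our algorithm borrows several tools. Describing hidden state through tests comes from predictive state representations [13]. Long tests are also learned in [14], using a conditional sampling oracle that we do not have. We adapt the augmented MDP of [1], incremental pruning [15], optimistic elimination [16] and barycentric spanners [17].

## 2 Problem Setup

**Definition 1 (Reward-Switching MDP).** An RS-MDP has $S$ states, $A$ actions, horizon $H$, an initial state distribution and a transition kernel $T$. It has $M$ reward models $R_z(\cdot|s,a)$ on a known set of $Z$ values in $[0,1]$. Each episode draws a fresh context path $z_1,\dots,z_H$ from a Markov chain on $[M]$, independently of the initial state and of the agent. The chain's initial law and time-dependent kernels are arbitrary. At step $t$, the reward $r_t\sim R_{z_t}(\cdot|s_t,a_t)$ and the next state $s_{t+1}\sim T(\cdot|s_t,a_t)$ are drawn independently.

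The agent observes states, actions and rewards, and knows none of the probabilities. An RM-MDP is the case $z_1=\dots=z_H$. For a history-dependent policy $\pi$, let $V^\pi=\mathbb E^\pi[\sum_t r_t]$ and $V^*=\max_\pi V^\pi$.

**Definition 2.** An algorithm is $(\epsilon,\eta)$-PAC if its output $\hat\pi$ satisfies $V^{\hat\pi}\ge V^*-\epsilon$ with probability at least $1-\eta$.

### 2.1 Notation

We tag states with their time step, so that they form $H$ layers of at most $S$ states each. After prepending one step, we may assume a single initial state $s_1$. Layer $H+1$ consists of a terminal state $\bot$, and we set $z_{H+1}=z_H$.

A *vector in layer $t$* is a function $g$ on the support of $z_t$, identified with the random variable $g(z_t)$. We write $\|g\|$ for its sup norm and $\mathbb E_t$ for conditional expectation given $z_t$. For a pair $x=(s,a)$ in layer $t$, let $R^x_r=R_{z_t}(r|x)$ and $T^x_{s'}=T(s'|x)$. We list the outcomes $(r,s')$ of $x$ as $o_1,\dots,o_J$, where $J\le SZ$.

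Let $\rho(s)$ be the largest probability of visiting $s$ in the MDP without rewards. Let $\rho(x,s)$ be the largest probability of visiting both $x$ and a later state $s$. Given the context path, rewards are merely extra randomness for a policy. Hence these upper bounds hold for every policy, even conditionally on $z_{1:H}$.

A *test at $s$* starts in $s$, acts for some steps, and outputs a number in $[-1,1]$. Its vector is its expected output given the context at its start. We use the same symbol for a test and its vector.

Finally, for $\epsilon\in(0,1)$ we fix the following polynomially related parameters:

$$\zeta=\frac{\epsilon}{18H^2S^2Z},\qquad \theta=\frac{\zeta}{8H^2S^2A},\qquad \sigma=\Big(\frac{\zeta}{4HSAZ}\Big)^2,\qquad \Lambda=\frac{35H}{\sigma^2},$$

$$\kappa=\frac{\zeta\sigma}{4HSZ\Lambda},\qquad \delta=\frac{\sigma\kappa^2}{5H},\qquad \delta_0=\frac{\theta\delta}{10SZ^2},\qquad L=\frac{14HSZ^2\Lambda}{\sigma\theta}.$$

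Note that $\kappa\le\sigma\le1$.

## 3 Algorithms

> **Algorithm 1: Learning RS-MDPs with at most three contexts**
> 1. Run Algorithm 2 to build a dictionary $\mathcal D_s$ for each state $s$.
> 2. Run Algorithm 3 on these dictionaries and return its policy.

The value of any continuation of a policy is a vector with at most three coordinates. These coordinates need not be identifiable. We can still name such a vector by a linear combination of tests, and evaluate it after any roll-in by running those tests. The task is to find polynomially many combinations that approximate every value vector.

**Overview of our approach.** Section 3.1 builds these combinations. Section 3.2 treats each Bellman equation between them as a hypothesis and eliminates false hypotheses. Section 3.3 states the guarantees.

### 3.1 Exploration for a Dictionary of Tests

For every pair $x$ and every later nonterminal state $s$, we first learn a *route* $\pi_{x,s}$. This is a policy that ignores rewards and visits both $x$ and $s$ with probability $p(x,s)\ge\rho(x,s)-\theta$.

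As in [1], this is an ordinary tabular problem once the state is augmented by a flag recording a visit to $x$. In a tabular MDP with known rewards, a $\theta$-optimal Markov policy can be found with probability $1-\eta'$ in time and episodes polynomial in the MDP's size, the horizon, $1/\theta$ and $\log(1/\eta')$ [18]. This is the only external result we use.

The *signature* of a vector $\gamma$ at $s$ is the list

$$\mathrm{sig}_{x,r}(\gamma)=p(x,s)\,\mathbb E[R^x_r\,\gamma]$$

over all rewards $r$ and all pairs $x$ in earlier layers. For a test, each entry can be estimated directly. Follow $\pi_{x,s}$. If $x$ was played with reward $r$ and $s$ is reached, run the test; otherwise record $0$. We compare signatures in the sup norm.

> **Algorithm 2: Dictionary construction**
> 1. Learn all routes. Let $\Gamma_\bot$ consist of the constant tests $\pm1$.
> 2. For $t=H,\dots,2$ and each state $s$ in layer $t$:
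>    - For each $x=(s,a)$, let $\Gamma_x^0$ contain the single test "play $a$ and output $0$". Then for $j=1,\dots,J$, with $o_j=(r,s')$:
>      - For each $\tau\in\Gamma_x^{j-1}$ and $\gamma\in\Gamma_{s'}$, form the candidate that acts like $\tau$ but runs $\gamma$ after outcome $o_j$. Estimate its signature within $\delta_0$.
>      - Let $\Gamma_x^j$ be a maximal set of candidates whose estimates are pairwise more than $3\delta_0$ apart.
>    - Set $\Gamma_s=\{\pm1\}\cup\bigcup_a\Gamma^J_{(s,a)}$.
> 3. Return the dictionaries defined below.

**Lemma 3.1.** *Suppose $M\le3$ and the estimates are accurate. Then $|\Gamma_x^j|\le(1+2/\delta_0)^3$ for all $x,j$. Moreover, for every $x=(s,a)$ in a layer $t\ge2$ and all vectors $g_{r,s'}\in\operatorname{conv}\Gamma_{s'}$, there is $\gamma\in\operatorname{conv}\Gamma_s$ such that*

$$e=\sum_{r,s'}T^x_{s'}R^x_r\,\mathbb E_t g_{r,s'}-\gamma\qquad\text{satisfies}\qquad\|\mathrm{sig}(e)\|\le5SZ\delta_0 .$$

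The *atoms* at a state $s$ in layer $t$ are the constant test $1$ and the following tests. Choose a pair $x=(y,a)$ with $y=s$ or $y$ in a later layer, an outcome $(r,s')$ of $x$, and $\gamma\in\Gamma_{s'}$.

- If $y\ne s$, also choose an action $a_1$. Play it, then follow $\pi_{(s,a_1),y}$ with its flag raised.
- On reaching $y$, play $a$. If the outcome is $(r,s')$, run $\gamma$.
- In every other case, output $0$.

This atom has vector

$$p\,T^x_{s'}\,\mathbb E_t[R^x_r\gamma],\tag{1}$$

where $p=1$ if $y=s$, and $p\ge p((s,a_1),y)$ otherwise.

The dictionary $\mathcal D_s$ consists of all formal combinations of three atoms with coefficients in $\frac{\zeta}{12}\mathbb Z\cap[-L,L]$. It contains $0$. We set $\mathcal D_\bot=\{0\}$.

### 3.2 Policy Recovery by Optimistic Elimination

For $x=(s,a)$ in layer $t$ and $o_j=(r,s')$, define

$$B_{x,j}\,g=T^x_{s'}R^x_r\,(r/H+\mathbb E_tg).$$

A *rule at $s$* is a tuple $\xi=(x,j,d,d^-,d')$ with $d,d^-\in\mathcal D_s$ and $d'\in\mathcal D_{s'}$. Its *residual* is

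$$\Delta_\xi=d-d^--B_{x,j}\,d'.$$

Each rule adds a single outcome to a Bellman backup, so there are only polynomially many rules.

The algorithm maintains a set of *live* rules, which determines the *supported* dictionary elements. The element $0\in\mathcal D_\bot$ is supported. An element $d\in\mathcal D_s$ is supported if there are a pair $x=(s,a)$, elements $0=d_0,d_1,\dots,d_J=d$, and supported elements $d'_1,\dots,d'_J$ such that all the rules $(x,j,d_j,d_{j-1},d'_j)$ are live. Dynamic programming finds the supported elements and one such witness for each.

A supported element of $\mathcal D_{s_1}$ defines a policy whose memory $D_t$ is a dictionary element. With memory $d$, the policy plays the action in the witness of $d$. After outcome $o_j$, its memory becomes $d'_j$. Under such a policy $\pi$, the *score* of a rule at a state $s$ in layer $t$ is

$$\mathrm{sc}^\pi(\xi)=\sum_{d\in\mathcal D_s}\Big|\mathbb E^\pi\big[\mathbf 1\{s_t=s,\,D_t=d\}\,\Delta_\xi(z_t)\big]\Big| .$$

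Each residual is an explicit combination of at most ten tests, with coefficients bounded by $L$. Scores can therefore be estimated by running $\pi$ up to layer $t$ and then running these tests.

> **Algorithm 3: Optimistic elimination**
> 1. Make all rules live. Estimate $\mathbb E\,d$ within $\zeta$ for every $d\in\mathcal D_{s_1}$.
> 2. Let $\pi$ be the policy of the supported element of $\mathcal D_{s_1}$ with the largest estimate.
> 3. Estimate the score of each live rule within $\zeta$. Delete those whose estimate exceeds $4\zeta$.
> 4. If no rule was deleted, return $\pi$. Otherwise go to step 2.

### 3.3 Main Theoretical Results

**Upper Bound.**

**Theorem 3.2.** *Algorithm 1 is $(\epsilon,\eta)$-PAC on all RS-MDPs with $M\le3$. Its numbers of episodes and arithmetic operations are polynomial in $S,A,H,Z,1/\epsilon$ and $\log(1/\eta)$.*

**Lower Bounds.** Both lower bounds use binary rewards, $S=H$ states on a known deterministic path, and a known stationary context chain.

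**Theorem 3.3.** *Let $A,H\ge2$ and $M\ge4$. Every $(1/4,1/2)$-PAC algorithm needs at least $A^{H-1}/4-1$ episodes in the worst case.*

Call an algorithm *reward-oblivious* if the actions in its training episodes do not depend on observed rewards. Its output may depend on all the data. The algorithms of [1, 2] are of this kind, since they explore using visit counts and estimated transitions.

**Theorem 3.4.** *Let $M=3$, $H\ge4$ and $\epsilon=3^{1-H}/4$, and let $A\ge4$ be even. Every reward-oblivious $(\epsilon,1/2)$-PAC algorithm needs at least $(A/2)^{H-3}/4$ episodes in the worst case. As $H$ grows, this is $A^{\Omega(\log(1/\epsilon))}$.*

**Computational Complexity.** Algorithm 1 needs no planning or optimization oracle. The degree of the polynomial in Theorem 3.2 is very large, so the theorem locates the boundary of tractability but does not give a practical method.

## 4 Analysis Overview

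We assume $M\le3$ and work on the event that all routes and estimates meet their tolerances. The central claim is that the dictionary approximates every deterministic test, including the many that Algorithm 2 never ran.

**Lemma 4.1 (Dictionary Approximation).** *For every deterministic test $\beta$ at a nonterminal state $s$, there is $d\in\mathcal D_s$ with $\rho(s)\,\mathbb E|\beta-d|\le\zeta$.*

Rounding the value vectors of an optimal policy to the dictionary gives rules that are never deleted. This yields the second lemma.

**Lemma 4.2 (Correctness of Elimination).** *Step 2 of Algorithm 3 always finds a supported element, and the returned policy is $\epsilon$-optimal.*

*Proof of Theorem 3.2.* By Lemma 3.1, the numbers of candidates, atoms, dictionary elements and rules are polynomially bounded. We abort if the size bound of that lemma fails or no supported element exists. Every round of Algorithm 3 except the last deletes a rule.

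The algorithm thus estimates polynomially many means of $[-1,1]$-valued experiments, each to inverse-polynomial accuracy. For scores, accuracy $\zeta/(10L|\mathcal D_s|)$ per mean suffices. Use fresh episodes for each estimate. By Hoeffding's inequality, the route guarantee and a union bound, polynomially many episodes meet all tolerances with probability $1-\eta$. Lemma 4.2 completes the proof. ∎

### 4.1 Key Ideas for Lemma 4.1

If the reward at $x$ depends on the context, then statistics of that one reward measure a two-dimensional space $U_x$ of vectors. With three contexts, only one orthogonal direction $n_x$ remains. As a result, there is a probability distribution $\lambda^x$ on rewards such that

$$R^x_r\,n_x=\lambda^x_r\,n_x+(\text{an element of }U_x).$$

On the hidden direction, observing the reward acts like tossing an independent coin, up to a term that the reward itself measures. With four contexts, $\lambda^x_r$ becomes a $2\times2$ matrix and this description fails.

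A pruning error in Algorithm 2 is nearly uncorrelated with each single earlier reward. Consider the error made after an informative pair $x$. If some still earlier reward correlates with $n_x$, then the error is small in all three directions, and it is harmless. At the first pair where no earlier reward does so, we cut the test short. The identity above lets us replace the preceding rewards by coins, one at a time, which bounds the discarded part by shorter tests. Each path is cut only once, so the loss stays polynomial. Appendix A gives the proof.

## 5 Discussions and Future Work

Assumption-free learning survives switching for up to three reward contexts and fails for four. We close with one extension and two open problems.

**Side Observations.** Rewards enter the proof only as symbols from a finite alphabet with known payoffs. Theorem 3.2 therefore also holds when the agent sees an additional finite signal, drawn jointly with the reward given $(s_t,a_t,z_t)$.

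**Optimal Rates.** The $\Omega(S^2A^2/\epsilon^2)$ lower bound of [1] applies to RS-MDPs. We do not know whether $\mathrm{poly}(S,A,H,Z)/\epsilon^2$ episodes suffice for three switching contexts.

**More Than Three Contexts.** The chain in Theorem 3.3 is far from reversible. It would be interesting to know which natural classes of chains allow polynomial learning for larger $M$, with no assumption on the rewards.

## Appendix A: Proof of Lemma 4.1

### A.1 Notation

Call $x$ *informative* if $\operatorname{Var}(R^x_{r(x)})\ge\sigma$ for some reward $r(x)$. For such $x$, define

$$f_x=R^x_{r(x)}-\mathbb E R^x_{r(x)},\qquad U_x=\operatorname{span}(1,f_x).$$

Let $\Pi_x$ be the orthogonal projection onto $U_x$ for the inner product $\mathbb E[gg']$. Since $M\le3$, the complement $U_x^\perp$ has dimension at most one. If it is a line, let $n_x$ span it, with $\|n_x\|=1$, and set

$$\lambda_r^x=\mathbb E[R^x_rn_x^2]\big/\mathbb E[n_x^2].$$

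Otherwise let $n_x=0$. When $n_x=0$ or $x$ is uninformative, set $\lambda^x_r=\mathbb ER^x_r$. In all cases $\lambda^x$ is a probability distribution.

**Lemma A.1.** *Let $x$ be informative and let $g$ be a vector in its layer.*

- *(a) $\|\Pi_xg\|\le|\mathbb Eg|+|\mathbb E[f_xg]|/\sigma$.*
- *(b) $\Pi_xg=\sum_r\varphi(r)R^x_r$ for some $\varphi$ with $|\varphi|\le2\|g\|/\sigma$.*
- *(c) $(R^x_r-\lambda^x_r)(g-\Pi_xg)\in U_x$ for every $r$.*

*Proof.* We have $\Pi_xg=\mathbb Eg+cf_x$, where $c=\mathbb E[f_xg]/\mathbb E[f_x^2]$ and $\|f_x\|\le1$. This gives (a). It also gives (b), with $\varphi(r)=\mathbb Eg+c\,(\mathbf 1\{r=r(x)\}-\mathbb ER^x_{r(x)})$. For (c), the vector $g-\Pi_xg$ is a multiple of $n_x$, and $(R^x_r-\lambda^x_r)n_x$ is orthogonal to $n_x$ by the choice of $\lambda_r^x$. ∎

Say that $x$ is *linked* to a later nonterminal state $s$ if $\rho(x,s)\ge2\theta$. In that case $p(x,s)\ge\theta$. An error $e$ at $s$ from Lemma 3.1 then satisfies $|\mathbb E[R^x_re]|\le5SZ\delta_0/\theta=\delta/(2Z)$ for all $r$. If $x$ is also informative, it follows that

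$$|\mathbb Ee|\le\delta,\qquad|\mathbb E[f_xe]|\le\delta.\tag{2}$$

We view a deterministic test as a *tree*. An inner node $h$ has a pair $x_h=(s_h,a_h)$ and one child $hrs'$ for each outcome. Each leaf has an output. The tree is *regular* if the state of each inner node is linked to every pair before it on its path.

The *filtered* execution of a tree replaces the reward at each uninformative pair $x$ by an independent draw from $\lambda^x$. Put $\bar R^x_r=R^x_r$ for informative $x$, and $\bar R^x_r=\lambda^x_r$ otherwise. For a node $h$, define:

- $\beta_h$, the vector of the filtered subtree at $h$;
- $P_h$, the product of the factors $T^x_{s'}\bar R^x_r$ along the path to $h$;
- $\omega_h$, the same product with every $\bar R$ replaced by $\lambda$.

Thus $P_h$ is the probability of reaching $h$ given the contexts, and $\omega_h$ is a constant.

### A.2 Correlation with One Earlier Reward

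Fix an informative pair $x_0$ in layer $t_0$ and a state $s$ in layer $t_0+1$. Write

$$F=f_{x_0},\qquad G=\max_{\gamma\in\Gamma_s}|\mathbb E[F\gamma]|.$$

In this subsection, trees are rooted at $s$, and we regard $x_0$ as preceding every node. In particular, regularity includes being linked to $x_0$.

An inner node $h$ with $x_h$ informative is *covered* if some informative pair $x'$ before it satisfies $|\mathbb E[f_{x'}n_{x_h}]|\ge\kappa$. If there is no such pair, it is *uncovered*. Uninformative nodes are neither. A tree is *short* if all children of its uncovered nodes are leaves.

**Lemma A.2.** *Every short regular tree satisfies $|\mathbb E[F\beta_{\rm root}]|\le G+\kappa$.*

*Proof.* We choose $\gamma_h\in\operatorname{conv}\Gamma_{s_h}$ from the leaves upward. At a leaf, $\gamma_h$ is its constant output. At an inner node in layer $j$ with pair $x$, we use Lemma 3.1 to choose $\gamma_h$ so that

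$$e_h=\sum_{r,s'}T^x_{s'}\bar R^x_r\,\mathbb E_j\gamma_{hrs'}-\gamma_h$$

has signature at most $5SZ\delta_0$. For uninformative $x$, the lemma is applied with $g_{r,s'}=\sum_{r'}\lambda^x_{r'}\gamma_{hr's'}$. Unrolling the recursion and using the Markov property gives

$$\mathbb E[F(\beta_{\rm root}-\gamma_{\rm root})]=\sum_{h\text{ inner}}\mathbb E[FP_he_h].$$

We show that each term is at most $\mathbb E[P_h]\,\kappa/H$ in absolute value. This suffices, because $\sum_{h\text{ inner}}\mathbb E[P_h]\le H$ and $|\mathbb E[F\gamma_{\rm root}]|\le G$.

If $h$ has no informative proper ancestor in the tree, then $P_h$ is constant. The claim follows from (2) for $x_0$, since $\delta\le\kappa/H$.

Otherwise, let $x$ be the pair of its last informative proper ancestor, in layer $k$. This ancestor is covered, because the tree is short and $h$ is inner. Let $x'$ be a pair that covers it, and put $v=\mathbb E_ke_h$. Both $x$ and $x'$ are linked to $s_h$. By (2) and the Markov property,

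$$|\mathbb Ev|,\ \ |\mathbb E[f_xv]|,\ \ |\mathbb E[f_{x'}v]|\ \le\ \delta.$$

Write $v=\Pi_xv+cn_x$. Lemma A.1(a) gives $\|\Pi_xv\|\le2\delta/\sigma$. Taking the inner product with $f_{x'}$ gives $|c|\kappa\le\delta+2\delta/\sigma$. Hence $\|v\|\le5\delta/(\sigma\kappa)=\kappa/H$. Since $FP_h$ depends only on $z_{1:k}$,

$$|\mathbb E[FP_he_h]|=|\mathbb E[FP_hv]|\le\mathbb E[P_h]\,\kappa/H.\qquad∎$$

**Lemma A.3.** *Every regular tree satisfies $|\mathbb E[F\beta_{\rm root}]|\le\Lambda(G+\kappa)$.*

*Proof.* Let $\mathcal C$ be the set of uncovered nodes with no uncovered proper ancestor. For $h\in\mathcal C$, put $w_h=\beta_h-\Pi_{x_h}\beta_h$, which is a multiple of $n_{x_h}$. By Lemma A.1 and the definition of an uncovered node,

$$\|w_h\|\le3/\sigma,\qquad\mathbb Ew_h=0,\qquad|\mathbb E[f_{x'}w_h]|\le3\kappa/\sigma\tag{3}$$

for every informative $x'$ before $h$, including $x_0$.

**Cutting the tree.** At each $h\in\mathcal C$, play $a_h$ and output the statistic $\varphi(r)$ that represents $\Pi_{x_h}\beta_h$ in Lemma A.1(b). After all outputs are multiplied by $\sigma/2$, this is a short regular tree. Lemma A.2 gives

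$$|\mathbb E[F\beta_{\rm root}]|\le\frac2\sigma(G+\kappa)+|W|,\qquad W=\sum_{h\in\mathcal C}\mathbb E[FP_hw_h].\tag{4}$$

**Replacing rewards by coins.** Define $W_j$ like $W$, but replace $\bar R$ by $\lambda$ in all factors of $P_h$ from layers $j$ and later. Then $W_{H+1}=W$. No node of $\mathcal C$ lies below another, so $\sum_{h\in\mathcal C}\omega_h\le1$. By (3),

$$|W_{t_0+1}|=\Big|\sum_{h\in\mathcal C}\omega_h\,\mathbb E[Fw_h]\Big|\le3\kappa/\sigma.$$

Let $\mathcal I_j$ be the set of informative nodes in layer $j$ that are proper ancestors of nodes of $\mathcal C$. By the Markov property,

$$W_{j+1}-W_j=\sum_{i\in\mathcal I_j}\mathbb E\Big[FP_i\sum_r(R^{x_i}_r-\lambda^{x_i}_r)\,v_{i,r}\Big],\qquad v_{i,r}=\sum_{h\in\mathcal C}\omega(h\mid i,r)\,\mathbb E_jw_h.$$

Here $\omega(h\mid i,r)$ is the probability of reaching $h$ after reward $r$ at node $i$, when all later rewards are drawn from $\lambda$. These weights are constants with sum at most one, and they vanish unless $h$ lies below $i$. Applying (3) with $x'=x_i$, and then Lemma A.1(a), we get

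$$\|v_{i,r}\|\le3/\sigma,\qquad\|\Pi_{x_i}v_{i,r}\|\le3\kappa/\sigma^2\le3/\sigma.$$

We have $\sum_r|R^{x_i}_r-\lambda^{x_i}_r|\le2$ and $\sum_{i\in\mathcal I_j}P_i\le1$ pointwise. The projections $\Pi_{x_i}v_{i,r}$ therefore contribute at most $6\kappa/\sigma^2$ to $|W_{j+1}-W_j|$. The rest is $\sum_i\mathbb E[FP_iq_i]$, where

$$q_i=\sum_r(R^{x_i}_r-\lambda^{x_i}_r)(v_{i,r}-\Pi_{x_i}v_{i,r}),\qquad\|q_i\|\le12/\sigma.$$

By Lemma A.1(c), $q_i\in U_{x_i}$. By Lemma A.1(b), $q_i=\sum_r\varphi_i(r)R^{x_i}_r$ with $|\varphi_i|\le24/\sigma^2$.

Form the tree whose inner nodes are the nodes of $\mathcal I_j$ and their ancestors. It outputs $\sigma^2\varphi_i(r)/24$ after reward $r$ at $i$, and $0$ at all other leaves. This tree is regular and has no uncovered node. Lemma A.2 gives $|\sum_i\mathbb E[FP_iq_i]|\le24(G+\kappa)/\sigma^2$, and so

$$|W_{j+1}-W_j|\le30(G+\kappa)/\sigma^2.$$

Summing at most $H$ differences and substituting in (4),

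$$|\mathbb E[F\beta_{\rm root}]|\le\frac{2(G+\kappa)+3\kappa}{\sigma}+\frac{30H(G+\kappa)}{\sigma^2}\le\Lambda(G+\kappa).\qquad∎$$

### A.3 Main Proof

Let $\beta$ be a deterministic test at a state $s$ in layer $t$. We modify it four times. Each modification costs at most $\zeta/4$ in the seminorm $\rho(s)\,\mathbb E|\cdot|$.

**Step 1: Make the tree regular.** Stop with output $0$ at the first inner node whose state is not linked to some pair before it. Consider the policy that reaches $s$ with probability $\rho(s)$ while ignoring rewards, and then runs the original test. There are at most $H^2S^2A$ unlinked combinations of a pair and a later state, and this policy visits each with probability less than $2\theta$. The cost is at most $2\theta H^2S^2A=\zeta/4$.

**Step 2: Filter it.** Couple the real and filtered executions given the contexts. They disagree with probability at most $\frac12\sum_x\sum_r|R^x_r-\lambda^x_r|$, where $x$ ranges over uninformative pairs. Each summand has expectation at most $\sqrt\sigma$, and outputs differ by at most $2$. The cost is at most $HSAZ\sqrt\sigma=\zeta/4$.

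**Step 3: Expand in atoms.** In the recursion for $\beta_h$, split $\bar R=\lambda+(\bar R-\lambda)$ and unroll the $\lambda$ part. For some constant $c_0\in[-1,1]$,

$$\beta_{\rm root}=c_0+\sum_{h\text{ informative}}\omega_h\sum_{r,s'}T^{x_h}_{s'}\,\mathbb E_t\big[(R^{x_h}_r-\lambda^{x_h}_r)\,\beta_{hrs'}\big].\tag{5}$$

Fix one term. Let $x=x_h$ lie in layer $j$, and put $g=\beta_{hrs'}$. Lemma A.3 applies to the subtree at $hrs'$ with $x_0=x$. Take $\gamma\in\Gamma_{s'}$ attaining $G$. There is then $c\in[-\Lambda,\Lambda]$ with

$$|\mathbb E[f_x(g-c\gamma)]|\le\Lambda\kappa.$$

Set $b=\mathbb E[g-c\gamma]$ and $v=\mathbb E_j[g-c\gamma]-b$. Then $|b|\le2\Lambda$, $\|v\|\le4\Lambda$ and $\|\Pi_xv\|\le\Lambda\kappa/\sigma\le\Lambda$. We can write

$$(R^x_r-\lambda^x_r)\,\mathbb E_jg=(R^x_r-\lambda^x_r)(c\,\mathbb E_j\gamma+b)+q+(R^x_r-\lambda^x_r)\,\Pi_xv,\tag{6}$$

where $q=(R^x_r-\lambda^x_r)(v-\Pi_xv)$. By Lemma A.1, $q\in U_x$ and $q=\sum_{r'}\varphi(r')R^x_{r'}$ with $|\varphi|\le10\Lambda/\sigma$. Also,

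$$R^x_r-\lambda^x_r=\sum_{r'}(\mathbf 1\{r'=r\}-\lambda^x_r)R^x_{r'}.$$

Apply $T^x_{s'}\mathbb E_t$ to (6). The first two terms become a combination of the vectors $T^x_{s'}\mathbb E_t[R^x_{r'}\gamma']$ with $\gamma'\in\{\gamma,1\}$. Its coefficients have $\ell_1$ norm at most $13Z\Lambda/\sigma$.

By regularity, either $s_h=s$ or the root pair is linked to $s_h$. By (1), each of these vectors is therefore an atom divided by some $p\ge\theta$.

Now sum over the terms of (5), using $\sum_{h\text{ inner}}\omega_h\le H$. We obtain a combination of atoms whose coefficients have $\ell_1$ norm at most

$$1+13HSZ^2\Lambda/(\sigma\theta)\le L.$$

Dropping the last term of (6) throughout costs at most $HSZ\Lambda\kappa/\sigma=\zeta/4$.

**Step 4: Sparsify.** Among the representations of this vector by atoms with least $\ell_1$ norm, take one with smallest support. Its atoms are linearly independent: otherwise we could move along a dependence, without increasing the norm, until a coefficient vanished. So it uses at most three atoms. Rounding the coefficients toward zero to multiples of $\zeta/12$ costs at most $\zeta/4$ and gives an element of $\mathcal D_s$. ∎

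## Appendix B: Deferred Analysis of the Algorithms

### B.1 Proof of Lemma 3.1

Two tests in $\Gamma^j_x$ have true signatures more than $\delta_0$ apart. Since $\|\mathrm{sig}(g)\|\le\|g\|$, their vectors are more than $\delta_0$ apart in a cube $[-1,1]^m$ with $m\le3$. This proves the size bound.

For the second claim, first suppose that each $g_{r,s'}$ lies in $\Gamma_{s'}$. Let $\beta^j$ be the sum of $T^x_{s'}R^x_r\,\mathbb E_tg_{r,s'}$ over the outcomes $o_1,\dots,o_j$. We show by induction that some $\tau_j\in\Gamma_x^j$ has $\|\mathrm{sig}(\beta^j-\tau_j)\|\le5j\delta_0$.

This is clear for $j=0$. For $j\ge1$, one candidate has vector $\tau_{j-1}+\beta^j-\beta^{j-1}$. By maximality, its true signature is within $5\delta_0$ of that of a retained test, which we take as $\tau_j$. The case $j=J$ is the claim.

For general $g_{r,s'}\in\operatorname{conv}\Gamma_{s'}$, draw each continuation from its convex combination and average the resulting tests $\tau_J$. ∎

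### B.2 Proof of Lemma 4.2

**Optimism.** Fix a deterministic optimal policy. For a history $h$ ending in $s$, let $\beta_{h,j}$ be the following test. It continues this policy and outputs the remaining total reward divided by $H$, provided that the first outcome is among $o_1,\dots,o_j$. Otherwise it outputs $0$. Put $\beta_h=\beta_{h,J}$, and $\beta_h=0$ at $\bot$. If $x$ is the pair played at $h$, then

$$\beta_{h,j}=\beta_{h,j-1}+B_{x,j}\,\beta_{ho_j}.$$

Round these vectors by Lemma 4.1 to dictionary elements $d_{h,j}$ and $d_h=d_{h,J}$, taking $d_{h,0}=0$ and $d_h=0$ at $\bot$. Consider the rule $\xi=(x,j,d_{h,j},d_{h,j-1},d_{ho_j})$. Since $\rho(s)T^x_{s'}\le\rho(s')$, its residual satisfies $\rho(s)\,\mathbb E|\Delta_\xi|\le3\zeta$.

Every policy visits $s$ with conditional probability at most $\rho(s)$ given the contexts. Therefore

$$\mathrm{sc}^\pi(\xi)\le\rho(s)\,\mathbb E|\Delta_\xi|\le3\zeta,$$

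and $\xi$ is never deleted. The rounded initial vector is thus always supported, and its mean is at least $V^*/H-\zeta$. The element $D_1$ chosen in step 2 satisfies

$$\mathbb E D_1\ge V^*/H-3\zeta.\tag{7}$$

**Value of the returned policy.** Let $\xi(d,1),\dots,\xi(d,J)$ be the rules in the witness of $d$. Then $d=\sum_jB_{x,j}d'_j+\sum_j\Delta_{\xi(d,j)}$. Taking expectations along the returned policy $\pi$ and telescoping,

$$\mathbb ED_1-\frac{V^\pi}{H}=\sum_{t}\sum_{s\text{ in layer }t}\ \sum_j\sum_{d}\mathbb E^\pi\big[\mathbf 1\{s_t=s,D_t=d\}\,\Delta_{\xi(d,j)}\big].\tag{8}$$

At termination, every live rule has score at most $5\zeta$. The live residuals at $s$ span a space of dimension at most three. Choose among them a basis with the largest absolute determinant. By Cramer's rule, every live residual has coefficients in $[-1,1]$ in this basis.

For fixed $s$ and $j$, the sum over $d$ in (8) is therefore at most the sum of three scores, which is at most $15\zeta$. There are at most $HS$ states and $SZ$ values of $j$. Combining with (7),

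$$V^*-V^\pi\le H(3\zeta+15HS^2Z\zeta)\le\epsilon.\qquad∎$$

## Appendix C: Proofs of the Lower Bounds

Both constructions have one state per step. The probability of a trajectory is a factor depending only on the policy, times the probability $\mathbb P(r_{1:H}\mid a_{1:H})$ of its rewards under its fixed action sequence. Let $\mathbb P_0$ denote the model in which all rewards are independent fair bits.

### C.1 Proof of Theorem 3.3

It suffices to treat $M=4$. Let $y_0,\dots,y_H$ be independent fair bits, and let $z_t=(y_{t-1},y_t)$. Fix a key $k\in[A]^{H-1}$.

- At step $1$, action $k_1$ pays $y_1$.
- At step $t$ with $1<t<H$, action $k_t$ pays $y_{t-1}\oplus y_t$.
- Before step $H$, every other action pays a fresh fair bit.
- At step $H$, action $1$ pays $y_{H-1}$, and the other actions pay $1-y_{H-1}$.

For fixed actions, the rewards are affine forms over $\mathbb F_2$ in independent fair bits. The first $H-1$ rewards are always independent and uniform. All $H$ are independent and uniform unless $a_{1:H-1}=k$.

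After playing the key, the agent knows $y_{H-1}=r_1\oplus\dots\oplus r_{H-1}$. Hence

$$V^*=\frac{H+1}2,\qquad V^\pi\le\frac H2+\frac12\,\mathbb P^\pi(a_{1:H-1}=k).$$

A $1/4$-optimal policy must therefore play the key with probability at least $1/2$.

Run a $(1/4,1/2)$-PAC algorithm for its $K$ episodes, and then run its output once. Let $E_k$ be the event that $k$ is played in one of these $K+1$ episodes. In the model with key $k$, this event has probability at least $1/4$. Transcripts outside $E_k$ have the same probability in this model as under $\mathbb P_0$, so $\mathbb P_0(E_k)\ge1/4$ as well. Each episode plays exactly one key, and so

$$A^{H-1}/4\le\sum_k\mathbb P_0(E_k)\le K+1.\qquad∎$$

### C.2 Proof of Theorem 3.4

**Construction.** Let $u=(1,-1,0)$ and $v=(1,1,-2)$. Start the context uniformly, and use the doubly stochastic kernel

$$\mathbb P(z_{t+1}=z'\mid z_t=z)=\tfrac13\big(1+\tfrac12v(z)u(z')\big).$$

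Direct computation gives

$$\mathbb E_t\,u(z_{t+1})=v(z_t)/3,\qquad\mathbb E_t\,v(z_{t+1})=0,\qquad uv=u,\qquad\mathbb Ev=0,\qquad\mathbb Ev^2=2.$$

Put $u_1=v/2$, and $u_t=u$ for $t\ge2$. For a nonempty set $I\subseteq[H]$, condition backward from its largest element. This shows that $\mathbb E\prod_{t\in I}u_t(z_t)$ equals $3^{1-m}$ if $I=\{1,\dots,m\}$ with $m\ge2$, and equals $0$ otherwise.

Let $N=A/2$, write actions as $(i,b)\in[N]\times\{\pm1\}$, and fix a key $k\in[N]^H$. At step $t$, let the sign $y_t=2r_t-1$ have conditional mean $b_t\mathbf 1\{i_t=k_t\}\,u_t(z_t)$. If $\ell$ is the length of the longest common prefix of $i_{1:H}$ and $k$, then

$$\mathbb P(y_{1:H}\mid a_{1:H})=2^{-H}\Big(1+\sum_{m=2}^{\ell}3^{1-m}\prod_{t\le m}b_ty_t\Big).\tag{9}$$

**Near-optimal policies.** By (9), $\mathbb E^\pi y_1=0$, and for $m\ge2$,

$$\mathbb E^\pi y_m=3^{1-m}\,\mathbb E_0^\pi\Big[\mathbf 1\{\ell\ge m\}\,b_m\prod_{t<m}b_ty_t\Big]\le3^{1-m}\,\mathbb P^\pi_0(\ell\ge m).$$

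Playing the key with $b_m=\prod_{t<m}b_ty_t$ attains $3^{1-m}$ for all $m\ge2$ simultaneously. Thus

$$V^*-V^\pi\ge\tfrac12\,3^{1-H}\big(1-\mathbb P^\pi_0(i_{1:H}=k)\big).$$

An $\epsilon$-optimal policy must have $\mathbb P_0^\pi(i_{1:H}=k)\ge1/2$. Consequently, any one policy is $\epsilon$-optimal for at most two keys.

**Counting.** Draw $k$ uniformly and fix the algorithm's internal randomness. Since the algorithm is reward-oblivious and the states are deterministic, its $K$ action sequences are now fixed. The probability that one of them matches the first $H-3$ entries of $k$ is at most $K/N^{H-3}$.

If none matches, then by (9) the data are independent of the last three entries of $k$. The output then succeeds with probability at most $2/N^3\le1/4$. Success probability $1/2$ therefore requires $K\ge N^{H-3}/4$. ∎
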